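\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{argmin}

\title{Incremental proximal gradient scheme with penalization beyond the step size bound $2/L_g$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental proximal gradient scheme with penalization minimizes a finite sum $F$ over the minimizers of a smooth function $g$. Its theory requires the gradient step $\gamma=\alpha_k\beta_k$ on $g$ to stay below $2/L_g$. We show that beyond this bound the scheme solves another problem: it minimizes $F$ over those minimizers of $g$ at which $\|\nabla^2g\|\le 2/\gamma$. Under local smoothness, quadratic growth and a Slater condition, we prove local convergence, outside an exponentially small set of initial points, whenever $\sum_k\alpha_k=+\infty$ and $k\alpha_k\to0$. No noise is added, any number of Hessian eigenvalues may equal $2/\gamma$, and the result extends to nonconvex $g$. The decay condition is sharp. If $k\alpha_k$ does not tend to zero in logarithmic mean, as for the customary choice $\alpha_k=1/k$, then there is a planar convex problem, with $\gamma L_g$ arbitrarily close to $2$, on which almost every run fails to be asymptotically feasible.
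\end{abstract}

\section{Introduction}

Let $f_i,h_i:\R^n\to\R$, $i=1,\ldots,m$, and $g:\R^n\to\R$ be convex. Suppose that each $h_i$ has a Lipschitz gradient, that $\nabla g$ is $L_g$-Lipschitz, and that $\min g=0$. Our starting point is the problem
\begin{equation}\label{MP}
\begin{array}{ll}
\textrm{minimize} & F(x):=\sum_{i=1}^m\big(f_i(x)+h_i(x)\big)\\
\textrm{subject to} & x\in\argmin g.
\end{array}
\end{equation}

Petrot and Nimana \cite{PN19} treat \eqref{MP} by alternating one gradient step on $g$, with step size $\alpha_k\beta_k$, and one cycle of proximal gradient steps on the components of $F$, with step size $\alpha_k$. Their convergence theorem assumes $(\alpha_k)\in\ell^2\setminus\ell^1$, the condition of Attouch and Czarnecki \cite{AC10}, and
\begin{equation}\label{old}
0<\liminf_{k\to+\infty}\alpha_k\beta_k\le\limsup_{k\to+\infty}\alpha_k\beta_k<\frac{2}{L_g}.
\end{equation}
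They point out that \eqref{old} doubles the range available in their earlier work. In their experiments $\alpha_k=a/k$ and the product $\gamma=\alpha_k\beta_k$ is constant. The best inpainting result is obtained at $\gamma L_g=1.98$, and the table is left blank where \eqref{old} fails. This paper asks what the scheme does there.

If $g$ is quadratic and $\gamma>2/L_g$, the gradient step is unstable at every minimizer. In general, however, the curvature of $g$ varies along $\argmin g$. Define the \emph{sharpness} of $x\in\argmin g$ by
$$\lambda(x):=\sup_{\|w\|=1}\ \limsup_{t\downarrow0}\frac{2g(x+tw)}{t^2}.$$
This is a convex function bounded by $L_g$, and it equals $\|\nabla^2g(x)\|$ wherever $g$ is twice differentiable. Hence
\begin{equation}\label{SP}
\begin{array}{ll}
\textrm{minimize} & F(x)\\
\textrm{subject to} & x\in\argmin g,\quad \lambda(x)\le 2/\gamma
\end{array}
\end{equation}
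is a convex problem, which coincides with \eqref{MP} when $\gamma\le2/L_g$. We prove that the unmodified scheme converges locally to the solution of \eqref{SP} when
$$\sum_{k}\alpha_k=+\infty\qquad\textrm{and}\qquad k\alpha_k\to0;$$
see Theorem \ref{main} and Corollary \ref{convex}. We also prove that the second condition is sharp (Theorem \ref{sharp}). Thus $\alpha_k=1/(k\log k)$ works on every problem in our class, whereas $\alpha_k=1/k$ can fail from almost every initial point.

Existing analyses of explicit penalty schemes either impose a bound like \eqref{old}, see \cite{P12,PN19,BCCH25}, or adapt the step to the local curvature \cite{LTVP}. The sharpness constraint comes from another line of work, on the \emph{edge of stability} of gradient descent \cite{C21}. Damian, Nichani and Lee \cite{DNL22} found that the oscillations created by an unstable step reduce the sharpness, and argued that gradient descent therefore imitates a projected gradient method. Their theorem concerns one unstable eigenvalue and a finite number of steps, and assumes a lower bound on the oscillations. The central flow of \cite{C25} is a heuristic model of the same effect with several eigenvalues. Closest to our setting, Berthier \cite{B26} derives this flow for a loss $g+\varepsilon h$, with $\varepsilon$ small and constant, by the formal method of multiple scales. Triggiano \cite{T26} proves averaging principles on macroscopic time intervals, for a stochastic model and for a structured class of losses. Local convergence theorems for large gradient steps on $g$ alone, without an outer objective, are given in \cite{M25,MV26,G26}. So the form of \eqref{SP} is suggested by earlier work. To our knowledge, convergence to its solution and the threshold on $(\alpha_k)$ are new.

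The main obstacle is the delayed loss of stability, known from dynamic bifurcation theory \cite{B91}. While the iterates are near minimizers with $\lambda<2/\gamma$, their oscillations become exponentially small. The objective $F$ can then pull them far into the region $\lambda>2/\gamma$ before the oscillations come back. We show that the randomness of the initial point limits this delay at all times. In $k$ steps the relevant volumes shrink by at most a factor $e^{Ck}$, so an instability met at time $k$ almost always develops within $O(k)$ further steps. During these steps $F$ moves the iterate by $O(k\alpha_k)$. The second ingredient is a Fej\'er type inequality for the gradient step which remains valid at the stability threshold.

We close this section with some notation. For a submanifold $M\subset\R^n$, we write $T_uM$ for its tangent space at $u$. The third derivative of $g$ is $D^3g$, and $\preceq$ is the semidefinite order. For $u\in K\subset\R^n$, the Fr\'echet normal cone $N_K(u)$ consists of all $v$ such that $\ip{v}{u'-u}\le o(\|u'-u\|)$ as $u'\to u$ in $K$. Measure always means Lebesgue measure.

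\section{Algorithm and Convergence Result}

Algorithm \ref{alg} is the scheme of \cite{PN19} with a constant product $\alpha_k\beta_k=\gamma$.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
\textbf{Initialization}: Choose $\gamma>0$, positive numbers $(\alpha_k)$, an index $k_0\ge1$ and a point $x_{k_0}\in\R^n$.\\
\textbf{Iterative Step}: For $k\ge k_0$, compute
\begin{align*}
\varphi_{1,k}&:=x_k-\gamma\nabla g(x_k),\\
\varphi_{i+1,k}&:=\prox_{\alpha_kf_i}\big(\varphi_{i,k}-\alpha_k\nabla h_i(\varphi_{i,k})\big),\qquad i=1,\ldots,m,\\
x_{k+1}&:=\varphi_{m+1,k}.
\end{align*}
\caption{Incremental scheme with a constant penalty step}\label{alg}
\end{algorithm}
\medskip

We call $(x_k)_{k\ge k_0}$ the \emph{run} of $x_{k_0}$. A large $k_0$ simply discards the first, largest, step sizes.

Unless stated otherwise, $g$ and $h_i$ need no longer be convex, and $\nabla g$ need not be globally Lipschitz. Fix an open set $\Omega\subset\R^n$ and a level $\bar F\in\R$, and put
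\begin{gather*}
M:=\Omega\cap\argmin g,\qquad K:=\{u\in M:\gamma\nabla^2g(u)\preceq2I\},\\
Q:=\{u\in K:F(u)\le\bar F\},\qquad U(r):=\{x:\dist(x,Q)\le r\}.
\end{gather*}
For $u\in K$ let $\res(u):=\dist(-\nabla F(u),N_K(u))$. We call $u$ \emph{critical} if $\res(u)=0$. Our hypotheses are the following.

\begin{itemize}
\item[(A1)] On $\Omega$, the function $g$ is $C^5$ and the functions $f_i,h_i$ have Lipschitz gradients. The set $M$ is a $C^4$ submanifold with $\ker\nabla^2g(u)=T_uM$ for all $u\in M$.
\item[(A2)] $Q$ is nonempty and compact. The set of values of $F$ at critical points in $Q$ has empty interior and does not contain $\bar F$.
\item[(A3)] For each $u\in Q$ there is $v\in T_uM$ such that $D^3g(u)[v,w,w]<0$ for all $w\ne0$ with $\gamma\nabla^2g(u)w=2w$.
\item[(A4)] There is $\theta\in(0,1)$ such that, for all $u\in Q$, neither $\theta$ nor $-\theta$ is an eigenvalue of $I-\gamma\nabla^2g(u)$.
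\item[(A5)] $\sum_k\alpha_k=+\infty$ and $k\alpha_k\to0$.
\end{itemize}

\begin{remark}\label{rem-hyp}
\begin{itemize}
\item[(i)] Suppose that, near a minimizer, $g$ is $C^p$ with $p\ge2$ and has \emph{quadratic growth}, that is, $g\ge a\dist^2(\cdot,\argmin g)$ for some $a>0$. Then $\argmin g$ is locally a $C^{p-1}$ submanifold whose tangent spaces are the kernels of $\nabla^2g$; see Rebjock and Boumal \cite{RB23}. Quadratic growth is also the sufficient condition that \cite{PN19} gives for the Attouch--Czarnecki condition.
\item[(ii)] (A3) is Robinson's constraint qualification for the matrix inequality defining $K$. The eigenvalue $2/\gamma$ may have any multiplicity.
\item[(iii)] (A4) holds if $1/\gamma$ is not an eigenvalue of $\nabla^2g$ on $Q$. It also holds automatically if $\Omega$ is a sufficiently small ball around a given minimizer.
\end{itemize}
\end{remark}

Here are the main theorem and its form for convex data.

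\begin{theorem}\label{main}
Assume {\rm(A1)--(A5)}. There are radii $0<r'<r$, independent of $(\alpha_k)$, such that the following statements hold for every sufficiently large $k_0$.
\begin{itemize}
\item[\rm(i)] The points $x_{k_0}\in U(r')$ whose run leaves $U(r)$ form a set of measure at most $e^{-k_0}$.
\item[\rm(ii)] For almost every $x_{k_0}$ whose run stays in $U(r)$, the values $F(x_k)$ converge, and every cluster point of $(x_k)$ belongs to $Q$ and is critical.
\item[\rm(iii)] Suppose also that $\alpha_k=O(1/(k\log k))$, and that either $F$ and $K$ are convex, or $F$ and $g$ are real analytic on $\Omega$. Then the runs in {\rm(ii)} converge.
\end{itemize}
\end{theorem}

\begin{corollary}\label{convex}
Let the data be convex as in \eqref{MP}, and let $\gamma>0$. Suppose that \eqref{SP} has a unique solution $x^*$ and that $\lambda(\hat x)<2/\gamma$ for some $\hat x\in\argmin g$. Suppose that, near $x^*$, the function $g$ is $C^5$ with quadratic growth and each $f_i$ has a Lipschitz gradient. Then $x^*$ has a neighborhood $W$ with the following property. If {\rm(A5)} holds and $k_0$ is sufficiently large, then $x_k\to x^*$ for all $x_{k_0}\in W$ outside a set of measure at most $e^{-k_0}$.
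\end{corollary}

For the proofs, we replace $g$ by $\gamma g$ and so assume $\gamma=1$. Put
$$\varepsilon_k:=\frac1k+\sup_{j\ge k}\sqrt{j\alpha_j}.$$
Then $\varepsilon_k\downarrow0$, and $\alpha_j\le\varepsilon_k^2/k$ for $j\ge k$. All constants depend only on the data in (A1)--(A4). We always take $k_0$ so large that $\varepsilon_{k_0}$ is below finitely many positive constants of this kind.

Given constants $r_0,c_1,C_1>0$, we say that a run \emph{stalls at time} $k\ge k_0$ if $x_{k_0},\ldots,x_k\in U(r_0)$ and, for some $\delta\in[1/k,1]$,
$$\lambda_{\max}(\nabla^2g(x_k))\ge2+\delta,\qquad \|x_j-x_k\|\le c_1\delta\quad\textrm{for }k\le j\le k+\lceil C_1k/\delta\rceil.$$
The next two propositions are proved in the Appendix. The first says that stalling is rare.

\begin{proposition}\label{stall}
For every sufficiently small $r_0>0$ there are $c_1,C_1>0$ such that, for all $k\ge k_0$, the initial points whose run stalls at time $k$ lie in a set of measure at most $e^{-2k}$.
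\end{proposition}

Fix such constants, with $r_0$ small enough for the lemmas of the Appendix. A run is \emph{regular from time} $k$ if $x_{k_0},\ldots,x_k\in U(r_0)$ and it stalls at no time $j\ge k$. The second proposition says that regular runs follow the projected gradient method on $K$,
\begin{equation}\label{PG}
u_{j+1}\in\argmin_{u\in K}\|u-u_j+\alpha_j\nabla F(u_j)\|.
\end{equation}

\begin{proposition}\label{track}
There are $\bar\delta\in(0,\min\{r_0,1\}]$ and $C_2,C_3\ge1$ with the following property. Let a run be regular from time $k$, let $C_2\varepsilon_k\le\delta\le\bar\delta$, and let $u_k\in Q$ satisfy $\|x_k-u_k\|\le\delta$. Then \eqref{PG} defines a sequence $(u_j)_{j\ge k}$ in $Q$ with
\begin{equation}\label{descent}
F(u_{j+1})\le F(u_j)-\frac{\|u_{j+1}-u_j\|^2}{2\alpha_j},\qquad \res(u_{j+1})\le\frac{2\|u_{j+1}-u_j\|}{\alpha_j}.
\end{equation}
Moreover, there is $k^+>k$ such that $1\le\sum_{j=k}^{k^+-1}\alpha_j\le2$ and
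$$\|x_j-u_j\|\le C_3\sqrt\delta\le r_0\quad(k\le j\le k^+),\qquad \dist(x_{k^+},Q)\le\delta/2.$$
\end{proposition}

We also use the nonsmooth {\L}ojasiewicz inequality.

\begin{proposition}[{\cite[Theorem 3.1]{BDL07}}]\label{loj}
Let $f:\R^n\to(-\infty,+\infty]$ be subanalytic, with closed domain, and continuous on its domain. Let $\partial f$ be its limiting subdifferential and let $0\in\partial f(\bar u)$. Then there are $\vartheta\in(0,1)$ and $C>0$ such that $|f(u)-f(\bar u)|^\vartheta\le C\dist(0,\partial f(u))$ for all $u$ near $\bar u$ in the domain of $f$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Put $r:=\bar\delta$ and $r':=\min\{r/2,(r/C_3)^2\}$, and take $k_0$ so large that $C_2\varepsilon_{k_0}\le r'$.

Consider a run which is regular from some time $k_1$, with $\dist(x_{k_1},Q)\le\delta_1$ and $C_2\varepsilon_{k_1}\le\delta_1\le r$. We apply Proposition \ref{track} repeatedly. At stage $l$, we start \eqref{PG} at a point $p_l\in Q$ nearest to $x_{k_l}$, use $\delta=\delta_l$, and set
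$$k_{l+1}:=k_l^+,\qquad\delta_{l+1}:=\max\{\delta_l/2,\,C_2\varepsilon_{k_{l+1}}\}.$$
The hypotheses of the proposition then hold at stage $l+1$. The sequence $(\delta_l)$ is nonincreasing and tends to $0$, and $x_j\in U(C_3\sqrt{\delta_1})$ for all $j\ge k_1$.

(i) By Proposition \ref{stall}, outside a set of measure at most $\sum_{k\ge k_0}e^{-2k}\le e^{-k_0}$, the run never stalls. If such a run starts in $U(r')$, the construction applies with $k_1=k_0$ and $\delta_1=r'$. Hence the run stays in $U(r)$.

(ii) By Proposition \ref{stall} and the Borel--Cantelli lemma, almost every run stalls only finitely often. If such a run stays in $U(r)$, the construction applies with $\delta_1=r$ and $k_1$ large.

Let $p_l'$ be the last point of the $l$th projected gradient piece, and put
$$d_l:=\big(F(p_l)-F(p'_l)\big)^{1/2},\qquad e_l:=(C_3+1)\sqrt{\delta_l}.$$
Then $\|p_{l+1}-p_l'\|\le e_l$. By \eqref{descent}, the sum of $\|u_{j+1}-u_j\|^2/\alpha_j$ over the piece is at most $2d_l^2$. The step sizes of the piece add up to a number in $[1,2]$. Hence the piece has length at most $2d_l$, by the Cauchy--Schwarz inequality, and it contains a point $q_l$ with $\res(q_l)\le3d_l$. If $L$ is a Lipschitz constant of $F$ on $U(r_0)$, we obtain
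\begin{gather}
F(p_{l+1})\le F(p_l)-d_l^2+Le_l,\label{m1}\\
\|p_{l+1}-p_l\|\le2d_l+e_l,\qquad\|x_j-p_l\|\le2d_l+e_l\quad(k_l\le j\le k_{l+1}),\label{m2}\\
\|q_l-p_l\|\le2d_l,\qquad\res(q_l)\le3d_l,\qquad F(q_l)\ge F(p_l)-d_l^2.\label{m3}
\end{gather}
The function $\res$ is lower semicontinuous on $Q$ by Lemma \ref{geom}. So \eqref{m3} shows that, along any subsequence with $d_l\to0$, all cluster points of $(p_l)$ are critical.

Suppose that $F(p_l)$ does not converge. By (A2) there is a noncritical value $v$ strictly between its lower and upper limits. For infinitely many $l$ we have $F(p_l)\le v<F(p_{l+1})$. Along these indices, \eqref{m1} gives $d_l\to0$ and $F(p_l)\to v$. Thus $v$ is a critical value, a contradiction.

Therefore $F(p_l)$ has a limit $F^*$, and $d_l\to0$ by \eqref{m1}. Now \eqref{m2} gives (ii).

(iii) Let $\alpha_k\le A/(k\log k)$ for large $k$. Then
$$l-1\le\sum_{j=k_1}^{k_l-1}\alpha_j\le A\log\log k_l+O(1),\qquad \varepsilon_{k_l}=O\big((\log k_l)^{-1/2}\big).$$
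Hence $\varepsilon_{k_l}$, $\delta_l$ and $e_l$ are bounded by geometrically decreasing sequences. By \eqref{m2}, it suffices to show that $(p_l)$ converges.

Let $F$ and $K$ be convex, and let $\bar u$ be a cluster point of $(p_l)$. Being critical, it minimizes $F$ on $K$. So each step of \eqref{PG} satisfies
$$\|u_{j+1}-\bar u\|^2\le\|u_j-\alpha_j\nabla F(u_j)-\bar u\|^2\le\|u_j-\bar u\|^2+C\alpha_j^2.$$
Since $\sum_j\alpha_j^2$ and $\sum_le_l$ are finite, the increments of $\|p_l-\bar u\|^2$ are bounded above by a summable sequence. Thus $\|p_l-\bar u\|$ converges, and its limit is $0$.

Let $F$ and $g$ be analytic. Then $K$ is semianalytic in $\Omega$. Apply Proposition \ref{loj} at each cluster point of $(p_l)$, to the restriction of $F$ to the intersection of $K$ with a small closed ball. By compactness, there is $\vartheta\in[1/2,1)$ such that $|F(q_l)-F^*|^\vartheta\le Cd_l$ for large $l$. Put
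$$E_l:=L\sum_{i\ge l}e_i,\qquad G_l:=F(p_l)-F^*+E_l.$$
By \eqref{m1}, $G_l-G_{l+1}\ge d_l^2$ and $G_l\downarrow0$. By \eqref{m3}, $G_l\le|F(q_l)-F^*|+d_l^2+E_l$, and so $G_l^\vartheta\le C(d_l+E_l^\vartheta)$. For each large $l$, it follows that either $d_l\le E_l^\vartheta$ or
$$d_l\le2C\,\frac{G_l-G_{l+1}}{G_l^\vartheta}\le\frac{2C}{1-\vartheta}\big(G_l^{1-\vartheta}-G_{l+1}^{1-\vartheta}\big).$$
Hence $\sum_ld_l<+\infty$, and $(p_l)$ converges by \eqref{m2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{convex}]
Let $\Omega$ be the open ball of small radius $2s$ around $x^*$. By Remark \ref{rem-hyp}, (A1) and (A4) hold. The set $K$ is the intersection of $\Omega$ with the feasible set of \eqref{SP}, so it is convex and $x^*$ is its only critical point.

Choose $\bar F>F(x^*)$ below all values of $F$ on the compact set $\{u\in K:\|u-x^*\|=s\}$. By convexity, $Q$ lies within distance $s$ of $x^*$. This gives (A2).

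Let $u\in Q$ and $v:=\hat x-u$. Then $v\in T_uM$, because $\argmin g$ is convex. Let $w$ be a unit vector with $\gamma\nabla^2g(u)w=2w$. For small $t>0$, the convexity of $\lambda$ gives
$$\ip{\nabla^2g(u+tv)w}{w}\le\lambda(u+tv)\le\frac2\gamma-t\Big(\frac2\gamma-\lambda(\hat x)\Big).$$
Thus $D^3g(u)[v,w,w]<0$, which is (A3). Parts (i) and (ii) of Theorem \ref{main} give the claim with $W=U(r')$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] The proof uses the algorithm only through the estimates \eqref{map} of the Appendix. So the results also hold if the components are visited in a different prescribed order in each cycle. They hold as well for gradient descent with a vanishing regularizer, $x_{k+1}=x_k-\gamma\nabla g(x_k)-\alpha_k\nabla F(x_k)$.
\item[(ii)] The passage from \eqref{m1}--\eqref{m3} to convergence follows familiar patterns: the treatment of pseudotrajectories in \cite{B99}, quasi-Fej\'er monotonicity, and the {\L}ojasiewicz argument of \cite{AB09}. The new work is in Propositions \ref{stall} and \ref{track}.
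\end{itemize}
\end{remark}

\section{Examples}

Both examples are analytical. The first proves that (A5) is sharp, and the second is a nonconvex application.

\subsection{Heron Problem}

\begin{theorem}\label{sharp}
Let $\gamma,\epsilon>0$, and let $(\alpha_k)$ be a positive sequence with
\begin{equation}\label{bad}
\alpha_k\to0,\qquad a:=\limsup_{k\to+\infty}\frac1{\log k}\sum_{j=1}^k\alpha_j>0.
\end{equation}
There is a problem in $\R^2$ which satisfies the assumptions of Corollary \ref{convex} on the data, has linear $F$ and $\gamma L_g\le2+\epsilon$, and for which $\limsup_kg(x_k)>0$ for every $k_0$ and almost every $x_{k_0}\in\R^2$.
\end{theorem}

Consider positive null sequences with $\sum_k\alpha_k=+\infty$ for which $k\alpha_k$ has a limit in $[0,+\infty]$. For these, Theorem \ref{sharp} shows that the conclusion of Corollary \ref{convex} holds for all admissible data \emph{if and only if} that limit is zero.

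\begin{proof}
After rescaling $g$, we may take $\gamma=1$. Write $x=(y,z)$ and $e=(1,0)$. Let $\psi(s)=s$ for $s\ge1/4$ and $\psi(s)=2s^2+1/8$ for $0\le s\le1/4$. The function
$$\phi(x):=\psi(\|x-e\|)+\psi(\|x+e\|)-2$$
is Heron's sum of two distances, smoothed near $\pm e$. It is convex and nonnegative, its gradient is $8$-Lipschitz, and it vanishes exactly on $[-3/4,3/4]\times\{0\}$. Let $q(z):=1+z^2/2-\sqrt{1+z^2}$, so that $q\ge0$ and $0\le q''\le1$. Fix $0<\tau\le\min\{1/60,\epsilon/30\}$ and $b>0$ with $ab>2$. Take $m=1$, $f_1=0$, $h_1(x)=-by$, and
$$g(x):=z^2+\tau G(x),\qquad G(x):=\phi(x)-\tfrac43z^2+18q(z).$$
Then $g$ is convex and coercive, $\argmin g=[-3/4,3/4]\times\{0\}$, and $\nabla G$ is $30$-Lipschitz. Thus $L_g\le2+\epsilon$. Algorithm \ref{alg} reads
\begin{equation}\label{ex}
y_{k+1}=y_k-\tau\,\partial_y\phi(x_k)+b\alpha_k,\qquad z_{k+1}=-\big(1+\tau\chi(x_k)\big)z_k,
\end{equation}
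where
$$\chi(x):=\frac1{\max\{\|x-e\|,\frac14\}}+\frac1{\max\{\|x+e\|,\frac14\}}-\frac83+18\Big(1-\frac1{\sqrt{1+z^2}}\Big).$$
Since $\tau|\chi|\le1/2$, a run with $z_{k_0}\ne0$ has $z_k\ne0$ for all $k$. Each step is the sum of the reflection $(y,z)\mapsto(y,-z)$ and a $\frac12$-Lipschitz map. Hence it is a bi-Lipschitz homeomorphism of $\R^2$. It also commutes with this reflection.

Put $\omega(y):=\frac1{1-y}+\frac1{1+y}$. For $|y|<3/4$, the functions $\partial_y\phi$ and $\chi$ are analytic and even in $z$, with
\begin{equation}\label{exp}
\begin{aligned}
\partial_y\phi&=\tfrac12\omega'(y)z^2+O(z^4),\\
\chi&=\omega(y)-\tfrac83+\big(9-\tfrac14\omega''(y)\big)z^2+O(z^4).
\end{aligned}
\end{equation}
At $y=1/2$ we have $\omega=8/3$, $\omega'=32/9$ and $\omega''=448/27$. For $|y|<3/4$, the sharpness of $(y,0)$ is $2+\tau(\omega(y)-8/3)$. So the feasible set of \eqref{SP} is $[-1/2,1/2]\times\{0\}$ and its solution is $x^*=(1/2,0)$. The assumptions of Corollary \ref{convex} on the data hold with $\hat x=0$.

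\emph{Step 1: if $z_{k_0}\ne0$ and $g(x_k)\to0$, then $x_k\to x^*$.} We have $\dist(x_k,\argmin g)\to0$, so $z_k\to0$ and $y_{k+1}-y_k\to0$. Let $J$ be a nondegenerate compact interval in $(-3/4,3/4)\setminus\{\pm1/2\}$. During a late stay of $y_k$ in $J$, the numbers $\chi(x_k)$ have constant sign and are bounded away from $0$. Thus $|z_k|$ grows or decays geometrically, and the sum of $z_k^2$ over the stay is at most a constant times its largest term. Since $y_{k+1}\ge y_k-Cz_k^2$ there, $J$ is crossed from right to left only finitely often. As $J$ was arbitrary, $y_k$ has a limit $\bar y\in[-3/4,3/4]$.

If $|\bar y|>1/2$, then $|z_k|$ is eventually increasing, which is impossible. If $|\bar y|<1/2$, then $\sum_kz_k^2<+\infty$. If $\bar y=-1/2$, then $\partial_y\phi(x_k)\le0$ for large $k$. In the last two cases, \eqref{ex} and $\sum_k\alpha_k=+\infty$ force $y_k\to+\infty$. Hence $\bar y=1/2$.

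\emph{Step 2: almost no run converges to $x^*$.} Put $w:=\log|z|$. Each step induces an injective map of the $(y,w)$-plane, and $|w_{k+1}-w_k|\le1$. By \eqref{ex} and \eqref{exp}, its Jacobian matrix near $x^*$ is
$$\begin{pmatrix}
1-\frac\tau2\omega''z^2+O(z^4)&-\tau\omega'z^2+O(z^4)\\[4pt]
\dfrac{\tau\omega'}{1+\tau\chi}+O(z^2)&1+\dfrac{\tau(18-\frac12\omega'')z^2}{1+\tau\chi}+O(z^4)
\end{pmatrix}.$$
As $x\to x^*$ we have $\chi\to0$, so the determinant is
$$1+\Big(\tfrac{38}{27}\tau+\big(\tfrac{32}9\tau\big)^2+o(1)\Big)z^2.$$
Choose an open square $R$ centered at $x^*$, of side at most $1$, on which this determinant is at least $e^{\tau z^2}$ and $\partial_y\phi\le2z^2$.

For integers $k_1\ge k_0$ and $N\ge1$, let $Z$ be the set of pairs $(y_{k_1},w_{k_1})$ such that $|w_{k_1}|\le N$ and $x_k\in R$ for all $k\ge k_1$. For such a run, summing \eqref{ex} gives
$$2\tau\sum_{j=k_1}^{k-1}z_j^2\ge b\sum_{j=k_1}^{k-1}\alpha_j-1.$$
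At time $k$, the image of $Z$ lies in a rectangle of area at most $2(N+k)$. By injectivity and the change of variables formula,
$$\mathrm{area}(Z)\,\exp\Big(\frac b2\sum_{j=k_1}^{k-1}\alpha_j-\frac12\Big)\le2(N+k)\qquad\textrm{for all }k>k_1.$$
Since $ab/2>1$, the area of $Z$ is zero. The steps are bi-Lipschitz, so the corresponding initial points $x_{k_0}$ form a null set. Taking the union over $k_1$ and $N$, and adding the line $z=0$, completes Step 2. The two steps together prove the theorem.
\end{proof}

\begin{remark}
The same example explains two restrictions in Theorem \ref{main}. Take $\alpha_k=1/(k\log k)$ and $k_0$ large.
\begin{itemize}
\item[(i)] A run on the line $z=0$ drifts past $x^*$ and leaves every sufficiently small $U(r)$. By continuity, so does an open set of runs. Hence the exceptional set in Theorem \ref{main}(i) need not be null.
\item[(ii)] The smoothness of $f_i$ near $x^*$ cannot be dropped. Take $f_1(x)=|z|$, which leaves $x^*$ unchanged. Start in a small fixed ball around $(\bar y,0)$, where $|\bar y|<1/2$. Then $|z_k|$ decays geometrically, and the proximal step sets it to zero within $O(\log k_0)$ iterations, during which $y_k$ stays near $\bar y$. The run then remains on $z=0$ and cannot converge to $x^*$.
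\end{itemize}
\end{remark}

\subsection{Matrix Factorization}

Let $A\in\R^{d\times d}$ be invertible, and consider the nonlinear least squares constraint given by $g(X,Y)=\frac12\|XY-A\|_F^2$, with $X,Y\in\R^{d\times d}$. Here $\nabla g$ has no global Lipschitz constant. The product map is a submersion along $\argmin g=\{XY=A\}$, so $g$ satisfies (A1).

Write $\|\cdot\|_2$ for the operator norm and $S:=XX^\top$. On $\argmin g$, the largest eigenvalue of $\nabla^2g$ is
$$\|X\|_2^2+\|Y\|_2^2=\|S\|_2+\|A^\top S^{-1}A\|_2.$$
It is multiple whenever the largest singular value of $X$ or $Y$ is multiple. The right-hand side is convex in $S\succ0$, with minimum $2\|A\|_2$, and $X\mapsto XX^\top$ is a submersion. So, above this minimum, the largest eigenvalue has a negative derivative in some tangent direction. This gives (A3) for every $\gamma<1/\|A\|_2$.

Let $f_i$ and $h_i$ be analytic, with $f_i$ convex, and let $x^*$ be a strict local minimizer of $F$ on
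$$\{(X,Y):XY=A,\ \|X\|_2^2+\|Y\|_2^2\le2/\gamma\}.$$
By Proposition \ref{loj}, there is no other critical point near $x^*$. Hence (A2) and (A4) hold for a small ball $\Omega$ around $x^*$ and a level $\bar F$ slightly above $F(x^*)$. Theorem \ref{main} then gives the conclusion of Corollary \ref{convex} at $x^*$.

\section{Conclusions}

Beyond the bound $\alpha_k\beta_k<2/L_g$, the incremental proximal gradient scheme with penalization enforces the additional constraint $\|\nabla^2g\|\le2/\gamma$, although it never evaluates a Hessian. It converges locally to the solution of the resulting problem when $\sum_k\alpha_k=+\infty$ and $k\alpha_k\to0$. It can fail almost everywhere under \eqref{bad}, even for an arbitrarily small violation of the bound. Our positive result is local and needs smoothness near the solution. We have not decided whether, for each fixed problem, $\alpha_k=a/k$ works when $a$ is small enough.

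\section*{Appendix}
\subsection*{A. Key Tool Lemmas}

We assume (A1)--(A5) and $\gamma=1$. Put $T:=I-\nabla g$, $H:=\nabla^2g$ and $B:=2I-H$, so that $K=\{u\in M:B(u)\succeq0\}$. The letter $C$ and the symbol $O(\cdot)$ denote constants that may change from line to line.

Near $Q$, the sets $M$ and $K$ are locally closed and the nearest point map $\pi$ onto $M$ is $C^3$. Let $P_y$ be the orthogonal projection onto $T_yM$. For $y,u\in M$ near $Q$, we have $D\pi(y)=P_y$, $P_y(y-u)=y-u+O(\|y-u\|^2)$, and $\pi(y+z)=y$ for small $z\perp T_yM$. Along a run, we write
$$y_k:=\pi(x_k),\qquad z_k:=x_k-y_k,\qquad\rho_k:=\|z_k\|.$$

Let $\Phi_k$ be the map $x_k\mapsto x_{k+1}$. For $x$ near $Q$ and small $\alpha$, the point $p=\prox_{\alpha f_i}(x)$ satisfies $\|p-x\|\le\alpha\|\nabla f_i(x)\|$. Hence $p\in\Omega$ and $p=x-\alpha\nabla f_i(p)$. Composing the $m$ steps, and using that proximal maps are nonexpansive, we find that on a fixed neighborhood of $Q$
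\begin{equation}\label{map}
\begin{gathered}
\Phi_k(x)=Tx-\alpha_k\nabla F(x)+O\big(\alpha_k^2+\alpha_k\dist(x,M)\big),\\
\Phi_k-T\ \textrm{ is $C\alpha_k$-Lipschitz.}
\end{gathered}
\end{equation}

Lemmas \ref{geom} and \ref{lyap} hold for every sufficiently small $r_0$. The first describes the geometry of $K$.

\begin{lemma}\label{geom}
There are $\nu,s_0>0$ for which the following hold.
\begin{itemize}
\item[\rm(i)] For $u\in K\cap U(2r_0)$ and $0<s\le s_0$, there is $u^s\in K$ with $\|u^s-u\|\le s$ and $B(u^s)\succeq\nu sI$.
\item[\rm(ii)] For $y\in M\cap U(2r_0)$, we have $\nu\dist(y,K)\le e(y):=\max\{\lambda_{\max}(H(y))-2,0\}$.
\item[\rm(iii)] For $u\in K\cap U(r_0)$, $\xi\in N_K(u)$ and $x\in\R^n$,
$$\ip{\xi}{x-u}\le C\|\xi\|\big(\dist(x,K)+\|x-u\|^2\big).$$
In particular, $\res$ is lower semicontinuous on $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p\in Q$, and take $v$ from (A3) with $\|v\|\le1/2$. We have $B(p)\succeq0$, and $-DH(p)[v]$ is positive definite on $\ker B(p)$. So there are $t,\nu>0$ such that $tB(y)-DH(y)[P_yv]\succeq2\nu I$ for all $y\in M$ near $p$. Put $y^s:=\pi(y+sP_yv)=y+sP_yv+O(s^2)$. For small $s\ge0$, we have $\|y^s-y\|\le s$ and
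\begin{align*}
B(y^s)&=B(y)-sDH(y)[P_yv]+O(s^2)\\
&\succeq(1-st)B(y)+\nu sI\succeq(\nu s-e(y))I.
\end{align*}
A finite cover of $Q$ makes $\nu$ and the range $[0,s_0]$ of $s$ uniform. This proves (i). For small $r_0$ we may take $s=e(y)/\nu$, which proves (ii).

For (iii), let $u'\in K$ with $\|u'-u\|\le r_0$, and put $u_t:=u+t(u'-u)$ for small $t>0$. Since $\pi$ and $H\circ\pi$ are $C^2$,
\begin{align*}
\pi(u_t)&=u_t+O(t\|u'-u\|^2),\\
H(\pi(u_t))&=(1-t)H(u)+tH(u')+O(t\|u'-u\|^2).
\end{align*}
By (ii), $\dist(u_t,K)\le Ct\|u'-u\|^2$. Letting $t\downarrow0$ in the definition of $N_K(u)$ gives $\ip{\xi}{u'-u}\le C\|\xi\|\|u'-u\|^2$. If $C\ge1/r_0$, this also holds for $\|u'-u\|>r_0$. Letting $u'$ run through a minimizing sequence for $\dist(x,K)$ gives the stated inequality. That inequality passes to limits and implies $\xi\in N_K(u)$. So $N_K$ has closed graph over $Q$, and $\res$ is lower semicontinuous.
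\end{proof}

The next lemma replaces the Fej\'er monotonicity of the gradient step. Its main cancellation expresses the self-stabilization mechanism of \cite{DNL22}; see \cite{MV26} for a related Lyapunov function near flattest minimizers. For $y=\pi(x)$ and $z=x-y$, define
$$V(x,u):=\|y-u\|^2+\tfrac12\|z\|^2+\tfrac14D^3g(y)[z,z,z].$$

\begin{lemma}\label{lyap}
There is $c_0>0$ with the following property. Let $x\in U(r_0)$, $u\in K$ and $d:=\|x-u\|\le r_0$. Then $d^2/4\le V(x,u)\le2d^2$. If $x=x_k$, then also
\begin{gather}
\begin{aligned}
V(x_{k+1},u)\le{}&V(x_k,u)-c_0\ip{B(u)z_k}{z_k}-2\alpha_k\ip{\nabla F(u)}{y_k-u}\\
&+C(\rho_k^2+\alpha_k)d^2+C\alpha_k(\rho_k+\alpha_k),
\end{aligned}\label{L}\\
\|y_{k+1}-y_k\|\le C(\rho_k^2+\alpha_k),\qquad\rho_{k+1}\le(1+Cd)\rho_k+C\alpha_k.\label{incr}
\end{gather}
\end{lemma}

\begin{proof}
Put $\rho:=\|z\|$, so that $\rho\le d$ and $\|y-u\|\le2d$. Since $\ip{z}{y-u}=O(d^3)$, we have $\|y-u\|^2+\rho^2=d^2+O(d^3)$. This gives the bounds on $V$.

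Let $y^+:=\pi(Tx)$, $z^+:=Tx-y^+$, and $w:=\frac12D^3g(y)[z,z,\cdot]\in\R^n$. Then $\nabla g(x)=H(y)z+w+O(\rho^3)$, and $H(y)z$ is normal to $M$ at $y$. Thus $Tx-y$ has a normal part $\hat z=O(\rho)$ and the tangential part $-P_yw+O(\rho^3)$. Since $\pi(y+\hat z)=y$ and $D\pi(y+\hat z)=P_y+O(\rho)$, we obtain
\begin{equation}\label{normal}
\begin{aligned}
y^+&=y-P_yw+O(\rho^3),\\
z^+&=-z+B(y)z-(I-P_y)w+O(\rho^3).
\end{aligned}
\end{equation}
As $\|I-B(y)\|\le\|I-B(u)\|+Cd\le1+Cd$, the estimates \eqref{incr} follow from \eqref{normal} and \eqref{map}.

By Taylor's formula for $H$,
\begin{align*}
2\ip{P_yw}{y-u}&=D^3g(y)[z,z,y-u]+O(d^2\rho^2)\\
&=\ip{(B(u)-B(y))z}{z}+O(d^2\rho^2).
\end{align*}
Put $\zeta:=D^3g(y)[z,z,z]=2\ip{w}{z}$ and $\mathcal E:=\rho^2\|B(y)z\|+d^2\rho^2$. From \eqref{normal},
\begin{align*}
\|y^+-u\|^2-\|y-u\|^2&=\ip{B(y)z}{z}-\ip{B(u)z}{z}+O(\mathcal E),\\
\tfrac12\|z^+\|^2-\tfrac12\|z\|^2&=-\ip{B(y)z}{z}+\tfrac12\|B(y)z\|^2+\tfrac12\zeta+O(\mathcal E),\\
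\tfrac14D^3g(y^+)[z^+,z^+,z^+]-\tfrac14\zeta&=-\tfrac12\zeta+O(\mathcal E).
\end{align*}
When we add these identities, both terms of indefinite sign cancel:
\begin{equation}\label{cancel}
V(Tx,u)-V(x,u)=-\ip{B(u)z}{z}+\tfrac12\|B(y)z\|^2+O(\mathcal E).
\end{equation}

Let $\mu\in(0,1]$ be a lower bound for the nonzero eigenvalues of $H$ on $M$ near $Q$. On the normal space at $u$, we have $0\preceq B(u)\preceq(2-\mu)I$. Also $\|P_uz\|=O(d\rho)$. Hence
$$\|B(u)z\|^2\le(2-\mu)\ip{B(u)z}{z}+Cd^2\rho^2.$$
Since $\|B(y)z\|\le\|B(u)z\|+Cd\rho$, Young's inequality bounds the last two terms of \eqref{cancel} by $(\frac12+\frac\mu8)\|B(u)z\|^2+Cd^2\rho^2$. As $(\frac12+\frac\mu8)(2-\mu)\le1-\frac\mu4$, we get
\begin{equation}\label{pure}
V(Tx,u)\le V(x,u)-\tfrac\mu4\ip{B(u)z}{z}+Cd^2\rho^2.
\end{equation}

Finally, $V(\cdot,u)$ has uniformly bounded second derivatives, and its gradient at $Tx$ is $2(y-u)+O(\rho+d^2)$. By \eqref{map}, $x_{k+1}-Tx_k=-\alpha_k\nabla F(u)+O(\alpha_kd+\alpha_k^2)$. A Taylor expansion at $Tx_k$ and \eqref{pure} give \eqref{L}, with $c_0=\mu/4$.
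\end{proof}

We turn to Proposition \ref{stall}, which is a quantitative, nonautonomous relative of the avoidance of strict saddles \cite{L19}. The idea of comparing two runs to show that a stuck region is thin is due to Jin et al.\ \cite{J17}, who use it after injecting noise. We instead pull the thin region back to the initial time. The tool is a standard invariant cone estimate.

\begin{lemma}\label{cone}
Let $A$ be symmetric with $\|A\|\le2$, let $0<\kappa\le\vartheta$, and suppose that no eigenvalue of $A$ has modulus in $(\vartheta-\kappa,\vartheta+\kappa)$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus greater than $\vartheta$, and let $\Pi'$ be an orthogonal projection with $\|\Pi'-\Pi\|\le\kappa/16$. Let $t\in\{1/2,1\}$. If
$$\|\Delta'-A\Delta\|\le\tfrac\kappa{16}\|\Delta\|\qquad\textrm{and}\qquad\|(I-\Pi)\Delta\|\le t\|\Pi\Delta\|,$$
then $\|\Pi'\Delta'\|\ge\vartheta\|\Pi\Delta\|$ and $\|(I-\Pi')\Delta'\|\le t\|\Pi'\Delta'\|$.
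\end{lemma}

\begin{proof}
Both $\Pi'\Delta'-A\Pi\Delta$ and $(I-\Pi')\Delta'-A(I-\Pi)\Delta$ have norm at most $\frac{3\kappa}{16}\|\Delta\|\le\frac\kappa2\|\Pi\Delta\|$. Hence $\|\Pi'\Delta'\|\ge(\vartheta+\frac\kappa2)\|\Pi\Delta\|$, while
$$\|(I-\Pi')\Delta'\|\le\big(t(\vartheta-\kappa)+\tfrac\kappa2\big)\|\Pi\Delta\|\le t\vartheta\|\Pi\Delta\|.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{stall}]
Put $A(x):=I-H(x)$. By (A4), there are $\kappa\in(0,\theta]$ and a compact neighborhood of $Q$ on which $\|A(x)\|\le2$ and no eigenvalue of $A(x)$ has modulus in $(\theta-\kappa,\theta+\kappa)$. The spectral projection $\Pi(x)$ for the moduli greater than $\theta$ is uniformly continuous there. Let $p\in U(r_0)$, and let $x,\tilde x$ be within distance $s\le r_0$ of $p$. By \eqref{map},
\begin{equation}\label{lin}
\begin{gathered}
\|\Phi_j(x)-\Phi_j(\tilde x)-A(p)(x-\tilde x)\|\le C(s+\alpha_j)\|x-\tilde x\|,\\
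\|\Phi_j(p)-p\|\le C(r_0+\alpha_j),
\end{gathered}
\end{equation}
with $C$ independent of $r_0$. We will take $c_1\le\min\{r_0,1\}/6$.

\emph{Classes of runs.} Suppose that a run stalls at time $k$. Rounding $\delta$ down, we find $\delta\in\{1,\frac12,\ldots,\frac1k\}$ such that, with $N:=\lceil C_1k/(2\delta)\rceil$,
\begin{equation}\label{round}
\begin{gathered}
x_{k_0},\ldots,x_k\in U(r_0),\qquad\lambda_{\max}(H(x_k))\ge2+\delta,\\
\|x_j-x_k\|\le2c_1\delta\quad(k\le j\le k+N).
\end{gathered}
\end{equation}
Fix this $\delta$. Take a partition of $U(r_0)$ into $\Lambda$ Borel cells of diameter at most $r_0$. Take a second partition into at most $(Ck/c_1)^n$ Borel cells of diameter at most $c_1\delta$. Classify the runs satisfying \eqref{round} by the cells of the first partition containing $x_{k_0},\ldots,x_{k-1}$ and the cell of the second containing $x_k$. There are at most $\Lambda^k(Ck/c_1)^n$ classes, and the initial points of each class form a Borel set.

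Fix a class and one run $(p_j)$ in it. Put $E:=\ran\Pi(p_{k_0})$ and $d:=\dim E$. Let $(x_j)$ and $(\tilde x_j)$ be two runs in the class such that $\Delta_j:=x_j-\tilde x_j$ satisfies $\Delta_{k_0}\in E$.

\emph{Before time $k$.} If $r_0$ is small and $k_0$ is large, then by \eqref{lin} Lemma \ref{cone} applies at each step $k_0\le j<k$, with $A=A(p_j)$, $\Pi'=\Pi(p_{j+1})$, $\vartheta=\theta$ and $t=1/2$. Consecutive projections are at distance less than $1$, so they all have rank $d$. We obtain
\begin{equation}\label{past}
\|(I-\Pi(p_k))\Delta_k\|\le\tfrac12\|\Pi(p_k)\Delta_k\|,\qquad\|\Delta_k\|\ge\theta^k\|\Delta_{k_0}\|.
\end{equation}

\emph{After time $k$.} The matrix $A(p_k)$ has an eigenvalue of modulus at least $1+\delta$. Divide $(1+\delta/2,1+\delta)$ into $n+1$ equal open intervals. One of them contains no modulus of an eigenvalue. Let $\vartheta$ be its midpoint and $\kappa':=\delta/(4n+4)$ its half-length. Let $\Pi^u$ be the spectral projection of $A(p_k)$ for the moduli greater than $\vartheta$. Then $\Pi^u\ne0$, so $\Pi^0:=\Pi(p_k)-\Pi^u$ has rank at most $d-1$.

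For $k\le j\le k+N$, both runs are within $3c_1\delta$ of $p_k$, and $\alpha_j\le\varepsilon_{k_0}^2\delta$. For $c_1$ small and $k_0$ large, the linearization error in \eqref{lin} is thus at most $\frac{\kappa'}{16}\|\Delta_j\|$. There are two cases.

Suppose that $\|(I-\Pi^u)\Delta_k\|\le\|\Pi^u\Delta_k\|$. Apply Lemma \ref{cone} $N$ times, with $A=A(p_k)$, $\Pi'=\Pi^u$ and $t=1$. This gives $\vartheta^N\|\Pi^u\Delta_k\|\le\|\Delta_{k+N}\|\le1$. Since $\log\vartheta\ge\delta/4$, we get $\|\Delta_k\|\le2\eta$, where $\eta:=e^{-C_1k/8}$.

Otherwise, \eqref{past} gives $\|\Pi^u\Delta_k\|^2\le\frac54\|\Pi^0\Delta_k\|^2+\frac14\|\Pi^u\Delta_k\|^2$. Using \eqref{past} again, we get $\|\Delta_k\|^2\le\frac54\cdot\frac83\|\Pi^0\Delta_k\|^2$.

In both cases,
\begin{equation}\label{thin}
\|\Delta_{k_0}\|\le2\theta^{-k}\big(\|\Pi^0\Delta_k\|+\eta\big).
\end{equation}

\emph{Counting.} For the runs in the class, the points $\Pi^0x_k$ lie in a set of diameter at most $1$ in a space of dimension at most $d-1$. Cover this set by $C\eta^{-(d-1)}$ sets of diameter at most $\eta$. By \eqref{thin}, the initial points of the class that lie in a given translate of $E$ are covered by equally many sets of diameter at most $4\theta^{-k}\eta$. Their $d$-dimensional measure is therefore at most $C\theta^{-nk}\eta$. By Fubini's theorem, the initial points of the whole class have measure at most $C\theta^{-nk}\eta$. Summing over $\delta$ and over the classes gives the bound
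$$Ck\,\Lambda^k(Ck/c_1)^n\,\theta^{-nk}e^{-C_1k/8}.$$
No other constant depends on $C_1$. For $C_1$ large, the bound is at most $e^{-2k}$ for all $k\ge1$.
\end{proof}

From now on $r_0,c_1,C_1$ are fixed. The next lemma keeps a run near $K$ and bounds its total oscillation. The comparison with an interior point is borrowed from the theory of Fej\'er monotone sequences; compare \cite{MS54}.

\begin{lemma}\label{stab}
There are $C_0\ge1$ and $\hat\delta>0$, with $C_0\hat\delta\le r_0/4$, such that the following holds for $0<\delta\le\hat\delta$. If $x_k\in U(r_0/2)$, $\dist(x_k,K)\le\delta$ and $\sum_{j=k}^{k'-1}\alpha_j\le\delta$, then
$$\max\{\|x_j-x_k\|,\dist(x_j,K)\}\le C_0\delta\quad(k\le j\le k'),\qquad\sum_{j=k}^{k'-1}(\rho_j^2+\alpha_j)\le C_0\delta.$$
\end{lemma}

\begin{proof}
By Lemma \ref{geom}(i), there is $u\in K$ with $\|x_k-u\|\le2\delta$ and $B(u)\succeq\nu\delta I$. In particular, $V(x_k,u)\le8\delta^2$. Let $D\ge2$ and $j\le k'$, and suppose that $\|x_i-u\|\le D\delta$ for $k\le i<j$. If $\hat\delta$ is small in terms of $D$, then \eqref{L} gives, for these $i$,
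\begin{align*}
V(x_{i+1},u)&\le V(x_i,u)-(c_0\nu\delta-CD^2\delta^2)\rho_i^2+CD\delta\alpha_i\\
&\le V(x_i,u)-\tfrac12c_0\nu\delta\rho_i^2+CD\delta\alpha_i,
\end{align*}
where $C$ does not depend on $D$. Summing,
\begin{equation}\label{sum}
V(x_j,u)+\tfrac12c_0\nu\delta\sum_{i=k}^{j-1}\rho_i^2\le(8+CD)\delta^2.
\end{equation}
Fix $D$ so that $4(8+CD)\le D^2$. By \eqref{map} and $Tu=u$, we have $\|x_j-u\|=O(D\delta)$, so Lemma \ref{lyap} applies at $x_j$. It yields $\|x_j-u\|^2\le4V(x_j,u)\le D^2\delta^2$. By induction, $\|x_j-u\|\le D\delta$ for all $k\le j\le k'$. Together with \eqref{sum} for $j=k'$, this proves the lemma.
\end{proof}

A run that does not stall moves closer to $K$.

\begin{lemma}\label{half}
There is $C_2\ge1$ such that the following holds, after decreasing $\hat\delta$ if necessary. Let a run be regular from time $k$, with $x_k\in U(r_0/4)$, $\dist(x_k,K)\le\delta$ and $C_2\varepsilon_k\le\delta\le\hat\delta$. Let $k'$ be the first index with $\sum_{j=k}^{k'-1}\alpha_j\ge\delta/(4C_0)$. Then this sum is at most $\delta/(2C_0)$, and $\dist(x_{k'},K)\le\delta/2$.
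\end{lemma}

\begin{proof}
Put $\delta':=\delta/(2C_0)$ and $\delta'':=\nu\delta'/2$. For $C_2$ large and $\hat\delta$ small, we have $\delta,\delta''\in[1/k,1]$ and $\alpha_j\le\delta'/2$ for $j\ge k$. This proves the first claim, and Lemma \ref{stab} applies on $[k,k']$.

If $\dist(x_j,K)\le\delta'$ for some $j\in[k,k']$, then Lemma \ref{stab}, applied on $[j,k']$ with $\delta'$, gives $\dist(x_{k'},K)\le\delta/2$. So suppose that $\dist(x_j,K)>\delta'$ for all $j\in[k,k']$. We derive a contradiction.

Call $j\in[k,k']$ \emph{quiet} if $\rho_j\le\sigma\delta$, where $\sigma<1/(2C_0)$ is a small positive constant. For quiet $j$, Lemma \ref{geom}(ii) gives $\lambda_{\max}(H(y_j))\ge2+\nu(\delta'-\sigma\delta)$. Since $H$ is Lipschitz, we can fix $\sigma$ so that $\lambda_{\max}(H(x_j))\ge2+\delta''$ for quiet $j$, and so that $8\sigma\delta\le c_1\delta''$.

Choose a constant $C_4$ such that $i^*:=i+\lfloor C_4i/\delta\rfloor$ satisfies $i^*\ge2i+\lceil2C_1i/\delta''\rceil$ for all $i\ge1$. We claim that there is $c>0$, independent of $C_2$, such that
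\begin{equation}\label{block}
S:=\sum_{l=i}^{i^*-1}(\rho_l^2+\alpha_l)\ge c\delta\qquad\textrm{whenever }k\le i\textrm{ and }i^*\le k'.
\end{equation}
If no index in $[i,2i)$ is quiet, then $S\ge i\sigma^2\delta^2\ge\sigma^2\delta$. Otherwise, let $j\in[i,2i)$ be quiet. The run does not stall at $j$, so there is $j'\in(j,i^*]$ with $\|x_{j'}-x_j\|>c_1\delta''\ge8\sigma\delta$. Thus
$$\|y_{j'}-y_j\|\ge4\sigma\delta\qquad\textrm{or}\qquad\rho_{j'}\ge3\sigma\delta.$$
On the other hand, \eqref{incr} with $d\le C_0\delta$ gives $\rho_{l+1}^2\le\rho_l^2+C\delta(\rho_l^2+\alpha_l)$. Summing this inequality and the first one in \eqref{incr}, we get
$$\|y_{j'}-y_j\|\le CS\qquad\textrm{and}\qquad\rho_{j'}^2\le\sigma^2\delta^2+C\delta S.$$
Either alternative now yields \eqref{block}.

Fix an integer $J>C_0/c$, and consider $J$ consecutive blocks $[i,i^*)$, the first starting at $k$. The step sizes in one block add up to at most
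$$\frac{C_4i}{\delta}\cdot\frac{\varepsilon_k^2}{i}\le\frac{C_4\delta}{C_2^2}.$$
Take $C_2$ so large that $JC_4/C_2^2<1/(4C_0)$. Then all $J$ blocks end before $k'$. By \eqref{block}, $\sum_{l=k}^{k'-1}(\rho_l^2+\alpha_l)\ge Jc\delta>C_0\delta$, which contradicts Lemma \ref{stab}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{track}]
Let $u_j\in Q$. Since $K\cap U(r_0)$ is compact and $\alpha_j$ is small, a point $u_{j+1}$ as in \eqref{PG} exists. It satisfies
$$u_{j+1}=u_j-\alpha_j(\nabla F(u_j)+\xi_j),\qquad\xi_j\in N_K(u_{j+1}),\qquad\|\xi_j\|\le\|\nabla F(u_j)\|\le C.$$
By Lemma \ref{geom}(iii), $\ip{\nabla F(u_j)}{u_{j+1}-u_j}\le(C-1/\alpha_j)\|u_{j+1}-u_j\|^2$. As $\nabla F$ is Lipschitz and $\alpha_j$ is small, both inequalities in \eqref{descent} follow. In particular, $u_{j+1}\in Q$.

Starting at $k$, divide time into consecutive windows as in Lemma \ref{half}, all with the same $\delta$. Let $k^+$ be the first endpoint of a window for which $\sum_{j=k}^{k^+-1}\alpha_j\ge1$. This sum is at most $2$, and there are at most $4C_0/\delta+1$ windows.

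We argue by induction over the windows, with $C_3$ to be fixed below. Suppose that $\|x_j-u_j\|\le C_3\sqrt\delta$ up to the start of the current window, and that $\dist(x_j,K)\le\delta$ at the start of this and all earlier windows. If $\bar\delta$ is small in terms of $C_3$, Lemmas \ref{stab} and \ref{half} apply in all these windows. Within them,
$$x_j\in U(r_0),\qquad\rho_j\le\dist(x_j,K)\le C_0\delta,\qquad\|x_j-u_j\|\le C_3\sqrt\delta+C\delta\le r_0.$$
The sum of $\rho_j^2+\alpha_j$ over these windows is at most $4C_0^2+C_0$. At the end of the current window, the distance to $K$ is at most $\delta/2$.

Put $W_j:=V(x_j,u_j)$. By \eqref{incr}, $y_{j+1}-u_{j+1}=y_j-u_j+O(\delta)$. Also $\dist(y_{j+1},K)\le2C_0\delta$. Hence, by Lemma \ref{geom}(iii),
\begin{align*}
W_{j+1}-V(x_{j+1},u_j)&=\|y_{j+1}-u_{j+1}\|^2-\|y_{j+1}-u_j\|^2\\
&\le2\alpha_j\ip{\nabla F(u_j)+\xi_j}{y_{j+1}-u_{j+1}}\\
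&\le2\alpha_j\ip{\nabla F(u_j)}{y_j-u_j}+C\alpha_j\big(\delta+\|x_j-u_j\|^2\big).
\end{align*}
Add \eqref{L} with $u=u_j$. The terms containing $\nabla F$ cancel, and $B(u_j)\succeq0$. We are left with
$$W_{j+1}\le\big(1+C(\rho_j^2+\alpha_j)\big)W_j+C\delta\alpha_j.$$
Since $W_k\le2\delta^2$, the discrete Gronwall inequality gives $W_j\le C_5\delta$ up to the end of the current window, with $C_5\ge1$ independent of $C_3$. The choice $C_3:=2\sqrt{C_5}$ closes the induction.

We have shown that $\dist(x_{k^+},K)\le\delta/2$, and it remains to replace $K$ by $Q$. By (A2) and the lower semicontinuity of $\res$, there is $\epsilon\in(0,1)$ such that $\res\ge\epsilon$ on $\{u\in Q:F(u)\ge\bar F-\epsilon\}$. Either $F(u_{k^+})<\bar F-\epsilon$, or $\res(u_j)\ge\epsilon$ for all $k\le j\le k^+$. In the second case, \eqref{descent} gives a total decrease of at least $\epsilon^2/8$. So $F(u_{k^+})\le\bar F-\epsilon^2/8$ in both cases. A point of $K$ nearest to $x_{k^+}$ lies within $(C_3+1)\sqrt\delta$ of $u_{k^+}$. If $\bar\delta$ is small, it therefore belongs to $Q$.
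\end{proof}

\end{document}
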